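# Non-Preemptive Scheduling of Multi-Class Multi-Pool Queues Is Provably Intractable, Even Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many service systems must assign customers to compatible servers without interrupting a service in progress. The problem is a weakly coupled Markov decision process, and its relaxations yield policies that do well in experiments. We show that in the worst case it cannot be solved efficiently, even approximately. Let $L$ be the binary size of an instance, with the numbers of classes and pools part of the input. For some $\kappa>0$, approximating the optimal discounted waiting cost from a given initial state within a factor $2^{L^\kappa}$ is EXP-hard, and no deterministic algorithm does so in time $2^{L^\kappa}$. The latter statement needs no complexity conjecture. The result holds with Poisson arrivals, identical memoryless service times, unit holding costs, no routing costs, and light traffic. With two service rates, it also holds for the long-run average cost. These instances have some exponentially small arrival rates and, when discounted, an exponentially long horizon. With polynomially bounded data, we prove NP-hardness within a polynomial factor.

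## 1. Introduction

In hospitals and call centers, a customer can often be served by several pools of servers, and an assignment cannot be revoked. Each assignment therefore changes the options left for later arrivals. The resulting Markov decision process (MDP) has a state space that grows exponentially with the numbers of classes and pools. A large state space does not by itself make a problem hard, as the optimality of the $c\mu$-rule for a single server shows.

Chen, Dong, and Wang (2021) treat this problem as a weakly coupled MDP. They relax it to a constrained MDP, solve the relaxation by a primal-dual method, and repair the resulting policy to respect the capacities. They identify three sources of difficulty: non-preemption, service rates that depend on both class and pool, and routing costs. They also ask when the relaxation is accurate, and how its solution should be converted into a good feasible policy.

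In this paper, we show that no efficient relaxation or conversion can be accurate on all instances of their model. For discounted cost from a given initial state, approximating the optimal waiting cost within a factor $2^{L^\kappa}$ is EXP-hard. So is choosing the first action of a policy with that guarantee. Of the three sources of difficulty, non-preemption alone suffices. If we allow a second service rate, the hardness of approximating the cost extends to the long-run average criterion. The results hold in discrete and in continuous time.

The model offers little with which to carry out a computation. Customers are served once and leave, the arrival streams are independent and stationary, and the number of customers present forgets its past within a short time. Our proof has three ingredients.

First, the *placement* of customers can store a bit for much longer than any one customer stays. Rare test customers penalize a scheduler that spreads a class over two groups of servers. The class can then change groups only when it happens to be absent. Second, the classes that are absent at the same moment form a random set, and we use such sets as challenges. We choose the rates so that the scheduler has time to wait for *some* challenge but not for a *prescribed* one. Third, we make low cost depend on completing an exponentially long interactive proof. A false statement can be proved only by obtaining one of a few prescribed challenges.

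### 1.1. Literature review

The closest result is that of Papadimitriou and Tsitsiklis (1999), who prove that optimal control of closed multiclass queueing networks is EXP-complete. Their reduction uses customers that circulate and change class, so it does not apply to parallel-server systems. Gamarnik and Katz (2009) prove undecidability of stability under a given policy, again for networks with routing. Papadimitriou et al. (2021) show that online stochastic matching with time-varying arrivals is PSPACE-hard to approximate within some constant. We know of no earlier unconditional lower bound for the model studied here.

Chen, Dong, and Shi (2020) survey skill-based routing. Guarantees are available in heavy-traffic limits of a fixed system (Mandelbaum and Stolyar 2004, Xie et al. 2026). Numerical methods address large systems (Dai and Shi 2019, Ata and Kasikaralar 2026). For weakly coupled MDPs, relaxations can have large gaps (Adelman and Mersereau 2008), but under suitable conditions they become accurate as the number of sub-problems and the budgets grow together (Hong et al. 2026). Our results concern worst-case ratios when the compatibility graph is part of the input, and do not conflict with these findings.

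We borrow several tools. The interactive proof in Lemma 1 is a standard arithmetization, following Lund et al. (1992), Shen (1992), Feige and Kilian (1997), and Goldwasser et al. (2015). The property we need is the round-by-round soundness of Canetti et al. (2019). Our challenge sets are the polynomial designs of Nisan and Wigderson (1994). Moving among satisfying assignments one variable at a time is studied by Gopalan et al. (2009), and long-lived modes are familiar in loss networks (Kelly 1991). Our contribution is the mechanism that makes a stationary queue enforce such a proof.

### 1.2. Organization of the paper and notations

Section 2 introduces the model and Section 3 states the results. Section 4 gives the reduction, and Section 5 states the estimates on which it rests. Section 6 concludes. All proofs are in the appendix.

We write $\mathrm{poly}(n)$ for a quantity bounded by a polynomial in $n$, and $S\triangle S'$ for the symmetric difference of two sets. EXP is the class of problems decidable in time $2^{\mathrm{poly}(n)}$. Hardness refers to polynomial-time reductions.

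## 2. Multi-Class Multi-Pool Scheduling

There are $I$ customer classes and $J$ pools, and pool $j$ has $N_j$ servers. In each period $t\ge1$, a Poisson number of class $i$ customers arrives, with mean $\theta_i$. Let $X_i(t)$ be the class $i$ queue length after these arrivals. The scheduler assigns $U_{ij}(t)$ of these customers to idle servers in pool $j$, which is allowed only if $\mu_{ij}>0$. At the end of the period, each class $i$ customer in service in pool $j$ leaves with probability $\mu_{ij}$. Service cannot be interrupted, and all primitives are independent.

Let $W_i(t)=X_i(t)-\sum_jU_{ij}(t)$ be the number left waiting, and let $W(t)=\sum_iW_i(t)$. The cost in period $t$ is
$$\mathrm{cost}(t)=\sum_i h_iW_i(t)+\sum_{i,j}r_{ij}U_{ij}(t).$$
The optimal discounted and average costs are
$$C^*=\inf_\pi\,(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^t\,\mathrm{cost}(t),\qquad \bar C^*=\inf_\pi\,\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi\sum_{t<T}\mathrm{cost}(t).$$
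Policies may be randomized and history-dependent.

Chen, Dong, and Wang (2021) charge $X_i(t)$ in place of $W_i(t)$. Without routing costs, their objective is $\gamma$ times ours plus a policy-independent constant. The optimal policies are the same, and our ratios refer to the part of the cost that the scheduler can affect.

An instance consists of the rational parameters, including $\gamma$, and the initial state. Its size $L$ is its length in binary, unless stated otherwise. To *approximate* a value $C$ within a factor $\rho$ is to output a number in $[C,\rho C]$.

We call an instance *plain* if:

- $N_j=1$, $h_i=1$, and $r_{ij}=0$ for all $i,j$;
- $\mu_{ij}\in\{0,\mu_i\}$, so that service rates depend only on the class;
- splitting each class evenly over its compatible servers gives every server a load of at most $1/100$.

In a plain instance, we may attach to each customer an independent service time that is hidden from the scheduler.

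## 3. Main Results

**Theorem 1 (Discounted Cost).** *There is a constant $\kappa>0$ such that approximating $C^*$ within a factor $2^{L^\kappa}$ is EXP-hard, even for plain instances with $\mu_i=1/2$ for all $i$. No deterministic algorithm achieves this factor on these instances in time $O(2^{L^\kappa})$.*

The class EXP is the right one for this problem. We can truncate the horizon and the arrivals per period at $2^{\mathrm{poly}(L)}$ and apply backward induction. This computes $C^*$ to any prescribed additive accuracy $2^{-\mathrm{poly}(L)}$ in time $2^{\mathrm{poly}(L)}$.

Theorem 1 applies to every lower bound on $C^*$ that is computable in deterministic polynomial time, whatever relaxation it comes from. The next result shows that the difficulty extends from values to decisions.

**Corollary 1 (First Action).** *For the class of instances in Theorem 1, it is EXP-hard to find a period-0 action that can be continued to a policy of cost at most $2^{L^\kappa}C^*$. No deterministic algorithm finds one in time $O(2^{L^\kappa})$.*

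These instances start with some servers busy. A second service rate removes the need for this.

**Theorem 2 (Average Cost).** *The conclusions of Theorem 1 hold for both $C^*$ and $\bar C^*$ on plain instances that start empty and in which the $\mu_i$ take two values.*

The continuous-time model has Poisson arrival processes, exponential service times, and cost rate $W(t)$. Assignments are made at time zero and at arrival and completion epochs.

**Theorem 3 (Continuous Time).** *Theorems 1 and 2 and Corollary 1 hold in continuous time, with service rate $1$ in place of service probability $1/2$.*

All of these results use exponentially small parameters. A weaker form of hardness remains without them.

**Proposition 1 (Polynomially Bounded Data).** *Fix a rational $\gamma\in(0,1)$ and $\varepsilon>0$. Consider plain discrete-time instances that start empty, have all $\mu_i=1/2$, and are written in unary. Approximating either $C^*$ or $\bar C^*$ within a factor $L^{1-\varepsilon}$ is NP-hard.*

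## 4. The Reduction

Fix a language in EXP and a deterministic one-tape machine that decides it. Given an input $x$, choose $n\ge|x|$, polynomial in $|x|$, so that the machine halts within $2^n$ steps and uses fewer than $2^n$ cells. We take $n$ sufficiently large, and $o(1)$ refers to $n\to\infty$. Set
$$G=4^n,\qquad K=20n,\qquad d=12n^2,\qquad R=(n+1)2^n .$$
The reduction will produce a cost ratio larger than $G$. Note that $2^K=G^{10}$.

### 4.1. Claims and Challenges

**Lemma 1.** *There are* claims *and* messages, *both bit strings of fixed length $\mathrm{poly}(n)$, and a division of the claims into true and false. There is also a map $\mathrm{next}(\alpha,y,\omega)$, computable in time $\mathrm{poly}(n)$, from a claim $\alpha$, a message $y$, and a* challenge *$\omega\in\{0,1\}^K$ to a claim. They have the following properties.*

*(i) There is a true claim $\top$, a false claim $\bot$, and an explicit claim $\iota$ that is true if and only if the machine accepts $x$.*

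*(ii) Each true claim has an* honest *message. From any true claim, honest messages lead through true claims to $\top$ within $R+1$ steps, whatever the challenges.*

*(iii) If $\alpha$ is false, then for every $y$, at most $d$ challenges $\omega$ make $\mathrm{next}(\alpha,y,\omega)$ true.*

For Theorem 2 we add two messages: *abort*, which always leads to $\bot$, and *restart*, which always leads to $\iota$. Property (iii) still holds when $\iota$ is false, which is the only case in which we use it there.

### 4.2. Legal Configurations

Let $k$ be a prime in $[4K,8K]$. Read a challenge $\omega$ as the coefficient vector of a polynomial of degree less than $K$ over $\mathbb F_k$, and let $S_\omega\subset\mathbb F_k^2$ be its graph. For $\omega\ne\omega'$,
$$|S_\omega|=k,\qquad |S_\omega\cup S_{\omega'}|\ge 7k/4,\qquad |S_\omega\triangle S_{\omega'}|\ge 3k/2.\tag{1}$$
We call $\emptyset$ and the sets $S_\omega$ *codewords*.

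A *configuration* assigns Boolean values to two kinds of variables.

- The $k^2$ *coin variables* describe a set $u\subseteq\mathbb F_k^2$.
- The *logic variables* describe a phase, two flags $g_\top$ and $g_\bot$, and three registers. Registers $\mathsf A$ and $\mathsf B$ hold claims, and $\mathsf Y$ holds a message.

Each register is stored in two copies, and is *locked* if the copies agree. The following table gives the requirement in each phase and defines the claim of a configuration.

| Phase (bits) | Requirement | Claim |
|---|---|---|
| 0 (00), first case | $\mathsf A$ locked, $u=\emptyset$ | $\mathsf A$ |
| 0 (00), second case | $\mathsf A,\mathsf Y$ locked, $u=S_\omega$ for some $\omega$ | $\mathrm{next}(\mathsf A,\mathsf Y,\omega)$ |
| 1 (01) | all locked, $u=S_\omega$, $\mathsf B=\mathrm{next}(\mathsf A,\mathsf Y,\omega)$ | $\mathsf B$ |
| 2 (11) | $\mathsf B$ locked | $\mathsf B$ |
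| 3 (10) | $\mathsf A,\mathsf B$ locked, $\mathsf A=\mathsf B$, $u=\emptyset$ | $\mathsf B$ |

A configuration is *legal* if it meets the requirement of its phase and, for $\sigma\in\{\top,\bot\}$, has $g_\sigma=1$ only if its claim is $\sigma$.

**Lemma 2.** *If two legal configurations differ in at most one logic variable and have different claims, then their coin sets are distinct codewords.*

Legality is decided by a circuit of size $\mathrm{poly}(n)$. Introducing one *auxiliary variable* per gate gives a formula $\Phi$ in conjunctive normal form, with at most three variables per clause. Its satisfying assignments correspond one-to-one to the legal configurations. Let $M$ be its total number of variables, so that $k^2\le M\le\mathrm{poly}(n)$.

### 4.3. The Queueing System

Set
$$\Lambda=k-K,\quad \tau=7M^2,\quad m=\tau+1,\quad D=2^{M^2},\quad \delta=D^{-3},\quad\delta'=D^{-4}.$$
Let $H$ be a power of two with $e^k/(4G)\le H\le e^k/G$, and let $\gamma=1-1/H$. The quantities $G$, $H$, $e^k$, and $M^M$ are all $D^{o(1)}$.

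**Variable classes.** A *group* is a set of $m$ single-server pools. Each variable $v$ of $\Phi$ has one customer class and two groups, $(v,0)$ and $(v,1)$. The class is compatible with exactly these $2m$ servers. Its arrival rate is $\Lambda$ for a logic variable, $1$ for a coin variable, and $1/M$ for an auxiliary variable.

**Test classes.** A *pattern* is a set of at most three groups. For each pattern listed below, and each choice of one server from each of its groups, there is a test class compatible with exactly the chosen servers.

The *hard* patterns are the pairs $\{(v,0),(v,1)\}$ and, for each clause of $\Phi$, the set of groups whose values falsify it. Their test classes have arrival rate $\delta$. Test classes of *soft* patterns have arrival rate $\delta'$. All variable and test classes have service probability $1/2$.

**System 1 (for Theorem 1).** The only soft pattern is $\{(g_\top,0)\}$. Fix a legal configuration in phase 2 with $\mathsf B=\iota$, $u=\emptyset$, and both flags zero. Initially, each logic variable has $2\Lambda$ customers in service in the group given by its value. No other customers are present.

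**System 2 (for Theorem 2).** The system starts empty. For each $\sigma\in\{\top,\bot\}$ there is a *signal class* with a group of its own, arrival rate $1/H$, and service probability $G^2/H$. That group and $(g_\sigma,0)$ form a soft pattern.

Both systems can be built in time $\mathrm{poly}(n)$. Even splitting gives each server a load of at most $k/m+o(1)=o(1)$, so both are plain.

The rates are chosen to separate the following time scales. The table is only a guide, and the precise estimates are in Section 5.

| Classes absent together | Approximate time between occurrences | Compared with $H$ |
|---|---|---|
| a given logic variable | $e^{k-K}$ | much shorter |
| $S_\omega$ for some $\omega$ | $e^k/2^K$ | much shorter |
| $S_\omega$ for a given $\omega$ | $e^k$ | much longer |
| two given logic variables | $e^{2k-2K}$ | much longer |

## 5. Performance Analysis

A group is *occupied* in period $t$ if, after the assignments, it serves a variable or signal customer. A pattern is *exposed* if all its groups are occupied. An *alarm* is a period in which a soft pattern is exposed.

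### 5.1. Arbitrary Policies

A period is *consistent* if some satisfying assignment $c$ of $\Phi$ has $c(v)=b$ for every occupied group $(v,b)$. In that case, let $c_t$ be the lexicographically first such assignment. A *failure* is a period that is inconsistent or in which some customer waits.

Define $\Psi=H$ if there is a failure in $[0,H]$. Otherwise, let $\Psi$ be the number of alarms in $[0,H)$.

**Lemma 3.** *For every policy and initial state, $\mathbb E\sum_{t=0}^{H+2}W(t)\ge\delta'\,\mathbb E\Psi/16$.*

For $t\ge m$, let $E_t$ be the set of variables $v$ for which no class $v$ customer arrives in a period $s\in[t-\tau,t-1]$ with service time greater than $t-s$. This set does not depend on the policy. It is independent of all arrivals, service times, and decisions attached to periods up to $t-m$.

If no failure occurs by period $t$, a variable outside $E_t$ has a customer at the same server in periods $t-1$ and $t$. Therefore
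$$c_t\text{ and }c_{t-1}\text{ agree outside }E_t.\tag{2}$$
Let $\theta(S)$ be the total arrival rate of a set $S$ of variables. Poisson thinning gives $\mathbb P(S\subseteq E_t)=\exp\{-\theta(S)(1-2^{-\tau})\}$, and hence
$$e^{-\theta(S)}\le\mathbb P(S\subseteq E_t)\le2e^{-\theta(S)}.\tag{3}$$

**Lemma 4.** *Suppose property (iii) holds. Outside an event of probability $o(1)$, uniformly over policies and initial states, both of the following hold.*

*(a) If there is no failure in $[0,H]$, and the claim of $c_t$ is false for $m$ consecutive periods in $[m,H]$, then it remains false through period $H$.*

*(b) At most $e^K$ periods $t\in[m,H]$ have a flag in $E_t$.*

### 5.2. The Honest Policy

A *tracking policy* stores a satisfying assignment $c$ that agrees with the occupied groups. At the start of a period, it may replace $c$ by another satisfying assignment, changing only variables with no customer in service. It then assigns customers as follows.

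1. Test customers are served one at a time across the whole system, in order of arrival. The next one starts as soon as a compatible server is idle.
2. Each variable class $v$ keeps as many customers as possible, up to $m-1$, in service in group $(v,c(v))$. Each signal class does the same in its own group.

Tests hold at most one server, so they never delay other customers.

**Lemma 5.** *Consider a system of the form in Section 4.3, with arbitrary arrival rates and group size $m$. Let $a$ bound $\theta_i/\mu_i$ for the variable and signal classes, and suppose $m\ge2a+3$. Suppose each of these classes starts with at most $a$ customers and no tests are initially present. Let $\Delta\le1/8$ be the total arrival rate of tests, and $\Delta'$ that of soft tests. Under a tracking policy, for any nonincreasing weights $\beta_t\ge0$,*
$$\sum_t\beta_t\,\mathbb EW(t)\le\sum_t\beta_t\Big[(M+2)e^{3a+3}2^{1-m}+O(\Delta^2)+2\Delta'\,\mathbb P(\text{alarm at }t)\Big].$$

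In Systems 1 and 2 we have $a=2\Lambda$, $\Delta=D^{-3+o(1)}$, and $\Delta'\le2m^2\delta'$. The bracket is then at most
$$D^{-5}+4m^2\delta'\,\mathbb P(\text{alarm at }t).\tag{4}$$

Suppose $\iota$ is true. The *honest policy* is a tracking policy that starts from the configuration fixed for System 1 and works toward a *target*. In System 1 the target is $\top$. In System 2 it is the label of the most recent signal customer, with ties broken arbitrarily, and is initially $\top$.

Starting in phase 2, the policy performs *rounds* consisting of the following moves.

1. Lower any raised flag, clear $u$, and write $\mathsf B$ into both copies of $\mathsf A$, one variable at a time.
2. Pass to phase 3 and then to phase 0. Write a message into both copies of $\mathsf Y$, one variable at a time.
3. In a single move, change $u$ from $\emptyset$ to any $S_\omega$ whose variables have no customer in service.
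4. Write $\mathrm{next}(\mathsf A,\mathsf Y,\omega)$ into both copies of $\mathsf B$, one variable at a time. Pass to phase 1 and then to phase 2.

All intermediate configurations are legal, and a round has at most $2M$ moves. The message is chosen at the start of the round. It is *abort* if the target is $\bot$. If the target is $\top$, it is *restart* when the claim is $\bot$ and the honest message otherwise. Between rounds, if the claim equals the target, the policy raises the corresponding flag and stays there while the target is unchanged. A fixed target is thus attained within $2M(R+4)$ moves from any point of this plan.

Moves are attempted only at *checkpoints*, which are the multiples of $m$. The move to be attempted is selected at the preceding checkpoint. It is carried out if the variables it changes, and all auxiliary variables, have no customer in service.

**Lemma 6.** *Suppose $\iota$ is true, and let $T_0=H/G^4$. Under the honest policy, for every $t\ge T_0$, the probability that the target is constant on $[t-T_0,t]$ and its flag is not raised in period $t$ is at most $G^{-4}$.*

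## 6. Conclusion and Future Directions

We have shown that non-preemptive multi-class multi-pool scheduling is EXP-hard to approximate when the data are given in binary. For discounted cost from a given state, this holds with identical service rates, no routing costs, and light traffic. These conditions therefore cannot by themselves guarantee an efficient and accurate relaxation. Positive results must restrict something else, such as the compatibility graph, the pool sizes, or the range of the arrival rates, or must allow an additive error.

Three questions remain open. First, for average cost with a single service rate, we prove only NP-hardness. Second, the exact complexity with polynomially bounded data is not settled here. Third, our memory mechanism disappears if service can be interrupted, so the preemptive problem requires a different approach.

## Appendix: Proof of Main Results

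We first prove the six lemmas and then the results of Section 3.

**Proof of Lemma 1.** Identify the challenges with the field $\mathbb F$ of order $2^K$, which can be constructed deterministically in time $\mathrm{poly}(K)$ (Shoup 1990). Arrange $2^n$ tape cells in a cycle, indexed by $\{0,1\}^n$ with the least significant bit first. Each cell holds a symbol from a fixed alphabet $\Gamma$, which also records the head and its state. One machine step applies a rule $f:\Gamma^3\to\Gamma$ to every cell and its two neighbors. We may assume that halted configurations do not change, and that cell $0$ finally holds a symbol $\mathrm{acc}$ exactly when $x$ is accepted.

Encode a symbol $\sigma$ by the unit vector $e_\sigma\in\mathbb F^\Gamma$, and a tape by its multilinear extension $P:\mathbb F^n\to\mathbb F^\Gamma$. The extension of the tape shifted by one cell is
$$P^+(z)=\sum_{i=1}^n z_1\cdots z_{i-1}(1-z_i)\,P(0,\dots,0,1,z_{i+1},\dots,z_n)+z_1\cdots z_n\,P(0,\dots,0).$$
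Exchanging the roles of $0$ and $1$ gives the opposite shift $P^-$. The polynomial
$$\sum_{\sigma_1,\sigma_2,\sigma_3\in\Gamma}P^-(z)_{\sigma_1}P(z)_{\sigma_2}P^+(z)_{\sigma_3}\,e_{f(\sigma_1,\sigma_2,\sigma_3)}$$
agrees with the next tape on $\{0,1\}^n$ and has degree at most three in each variable. For $i=1,\dots,n$ in turn, replace the current polynomial $Q$ by $(1-z_i)Q|_{z_i=0}+z_iQ|_{z_i=1}$. The result is the multilinear extension of the next tape.

Repeating this $2^n$ times gives polynomials $P_0,\dots,P_R$ of total degree at most $3n$. We can evaluate $P_0$ in polynomial time, because all but $O(n)$ cells are initially blank. For $j\ge1$, we can compute $P_j(z)$ in polynomial time from the values of $P_{j-1}$ at $l\le2n+3$ points $z^{(1)},\dots,z^{(l)}$ determined by $(j,z)$.

A claim is a triple $(j,z,w)$, stored in three fixed fields, and is true if $P_j(z)=w$. The claims $\top$ and $\bot$ use reserved values of the first field, and $\mathrm{next}$ leaves them unchanged. Malformed strings are false and lead to $\bot$. A claim with $j=0$ is checked directly and leads to $\top$ or $\bot$. Put $\iota=(R,0,e_{\mathrm{acc}})$, which gives (i).

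For $j\ge1$, fix distinct $s_1,\dots,s_l\in\mathbb F$, and let $\varphi:\mathbb F\to\mathbb F^n$ be the curve of degree less than $l$ with $\varphi(s_i)=z^{(i)}$. A message is a polynomial $y:\mathbb F\to\mathbb F^\Gamma$ of degree at most $d$. Compute $P_j(z)$ using $y(s_i)$ in place of $P_{j-1}(z^{(i)})$. If the result is not $w$, the next claim is $\bot$. Otherwise it is $(j-1,\varphi(\omega),y(\omega))$.

The honest message $P_{j-1}\circ\varphi$ has degree at most $3n(2n+2)\le d$, which gives (ii). If the claim is false and the check passes, then $y\ne P_{j-1}\circ\varphi$. These polynomials agree at no more than $d$ points, which gives (iii). ∎

**Proof of Lemma 2.** A register that is locked in both configurations has the same content in both, since changing it takes two bits. The two phases are equal or cyclically adjacent. If neither phase is 0, both claims equal the content of $\mathsf B$, contrary to the hypothesis.

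Hence one phase is 0 and the other is 0, 1, or 3, so both coin sets are codewords. If both were $\emptyset$, both claims would equal $\mathsf A$. If both were the same $S_\omega$, both claims would equal $\mathrm{next}(\mathsf A,\mathsf Y,\omega)$. The codewords are therefore distinct. ∎

**Proof of Lemma 3.** Suppose a pattern is exposed in period $t$. Choose a busy server in each of its groups. If their customers all stay and the corresponding test class has an arrival in period $t+1$, then that arrival waits. This has conditional probability at least $\delta/16$ for a hard pattern and $\delta'/8$ for a soft pattern. In particular, the expected total waiting is at least $\delta'/8$ times the expected number of alarms in $[0,H)$.

Now suppose period $t$ is inconsistent. Choose one variable customer in each occupied group $(v,b)$. With conditional probability at least $4^{-M}(2M)^{-M}$, these customers all stay and every variable class has an arrival in period $t+1$. On this event, either someone waits in period $t+1$, or that period is inconsistent and every variable has an occupied group. In the latter case, some variable has both groups occupied or some clause is falsified, so a hard pattern is exposed.

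Thus, given a first failure at $t\le H$, someone waits by period $t+2$ with probability at least
$$(8M)^{-M}\delta/16=D^{-3-o(1)}\ge H\delta'.$$
The expected total waiting is therefore also at least $H\delta'$ times the probability of a failure in $[0,H]$. Averaging the two bounds proves the lemma. ∎

**Proof of Lemma 4.** For a legal configuration $c$, define a set $\Omega(c)$ of challenges, reading each register from its first copy. If $\mathsf A$ is false, include every $\omega$ for which $\mathrm{next}(\mathsf A,\mathsf Y,\omega)$ is true. If $u=S_\omega$, include this $\omega$ as well. By (iii), $|\Omega(c)|\le d+1$. Set $\Omega(c_t)=\emptyset$ when $c_t$ is undefined.

We exclude four events, whose probabilities we bound using (1) and (3).

1. For some $t\in[m,H]$, two logic variables lie in $E_t$. The probability is at most $2HM^2e^{-2\Lambda}$.
2. For some $t\in[m,H]$ and $\omega\ne\omega'$, we have $S_\omega\triangle S_{\omega'}\subseteq E_t$. The probability is at most $2H4^Ke^{-3k/2}$.
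3. For some $t\in[2m,H]$ and some $\omega$, we have $S_\omega\subseteq E_t$, and a logic variable lies in $E_s$ for some $s\in[t-\tau,t]$. Coin and logic classes are independent, so the probability is at most $4HmM2^Ke^{-k-\Lambda}$.
4. For some $t\in[2m,H]$ and $\omega\in\Omega(c_{t-m})$, we have $S_\omega\subseteq E_t$. Since $E_t$ is independent of $c_{t-m}$, the probability is at most $2H(d+1)e^{-k}$.

Because $H\le e^k/G$, $k\ge4K$, and $\Lambda=k-K$, each bound is at most $\mathrm{poly}(n)/G=o(1)$.

Assume that none of these events occurs and that there is no failure. Suppose (a) is violated. Then for some $t\in[2m,H]$, the claims of $c_{t-m},\dots,c_{t-1}$ are false and that of $c_t$ is true.

By (2) and the exclusion of event 1, Lemma 2 applies to $c_{t-1}$ and $c_t$. By the exclusion of event 2, one coin set is $\emptyset$ and the other is some $S_\omega$, with $S_\omega\subseteq E_t$. By the exclusion of event 3, the logic variables are constant on $[t-m,t]$. The phase is 0, since otherwise the claim would equal $\mathsf B$ throughout. There are two cases.

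*The coin set changes from $\emptyset$ to $S_\omega$.* Then $\mathsf A$ is false and $\mathrm{next}(\mathsf A,\mathsf Y,\omega)$ is true. The registers are the same at time $t-m$, so $\omega\in\Omega(c_{t-m})$.

*The coin set changes from $S_\omega$ to $\emptyset$.* Then $\mathsf A$ is true. The claims on $[t-m,t-1]$ are false, so the coin set is never empty there. By the exclusion of event 2, it is constant there. Hence $c_{t-m}$ has coin set $S_\omega$, and again $\omega\in\Omega(c_{t-m})$.

Both cases give event 4, a contradiction. This proves (a).

For (b), the expected number of periods in question is at most $4He^{-\Lambda}\le4e^K/G$. Markov's inequality completes the proof. ∎

**Proof of Lemma 5.** Each variable or signal class evolves as a separate queue with $m-1$ servers. Let $Q_t$ be its population and $\mu$ its service probability. Then
$$\mathbb E[2^{Q_{t+1}}\mid Q_t]\le2^{Q_t}\exp\Big\{\mu\Big(a-\tfrac12\min(Q_t,m-1)\Big)\Big\}.$$
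The last factor is at most $e^{-\mu}$ when $Q_t\ge2a+2$, and at most $e^{\mu a}$ always. Therefore
$$\mathbb E2^{Q_{t+1}}\le e^{-\mu}\,\mathbb E2^{Q_t}+4^{a+1}(e^{\mu a}-e^{-\mu}).$$
By convexity, $e^{\mu(a+1)}-1\le\mu e^{a+1}\le(e^\mu-1)e^{a+1}$. Induction then gives $\mathbb E2^{Q_t}\le(4e)^{a+1}\le e^{3a+3}$. The expected number waiting in this class is thus
$$\mathbb E(Q_t-m+1)^+\le e^{3a+3}2^{1-m}.\tag{5}$$

Next consider the tests. Each is compatible with a server in some group $(v,b)$, and any occupant of that server leaves with probability $1/2$ per period. Once earlier tests have left, a test's blocking time plus service time is therefore dominated by a sum of two geometric variables of mean two, whatever the history.

The tests are consequently dominated by an initially empty single-server queue with Poisson input of rate $\Delta$ and service times of that law. Its load is at most $1/2$. An arriving test finds, or arrives with, another test with probability $O(\Delta)$. By the Pollaczek–Khinchine formula, its expected wait for earlier tests is $O(\Delta)$. Its own blocking time has conditional mean at most two.

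A hard test is never blocked: the stored assignment satisfies $\Phi$, so one group of its pattern serves no variable customer. A soft test that finds no other test is blocked only if the preceding period was an alarm, an event independent of its arrival. The tests arriving in period $t+1$ therefore have expected total waiting time at most
$$O(\Delta^2)+2\Delta'\,\mathbb P(\text{alarm at }t).$$
Their waiting is weighted by at most $\beta_t$. Summing over $t$, and adding (5) for at most $M+2$ classes, proves the lemma. ∎

**Proof of Lemma 6.** Say that a checkpoint $t$ *permits* the selected move if $E_t$ contains all auxiliary variables and the variable to be changed. For the move in step 3, we require instead that $E_t$ contain all auxiliary variables and some $S_\omega$. If no move is needed, the checkpoint counts as permitting.

By (1), (3), and inclusion–exclusion,
$$\mathbb P(S_\omega\subseteq E_t\text{ for some }\omega)\ge2^Ke^{-k}-4^Ke^{-7k/4}\ge\tfrac12\,2^Ke^{-k}.$$
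A given logic or coin variable lies in $E_t$ with probability at least $e^{-\Lambda}\ge2^Ke^{-k}$. Independently, all auxiliary variables lie in $E_t$ with probability at least $1/e$. Given everything attached to periods up to $t-m$, checkpoint $t$ therefore permits its move with probability at least
$$q=\frac{2^Ke^{-k}}{2e}\ge\frac{G^9}{22H}.$$

A permitted move is carried out unless some variable in $E_t$ has a customer in service. Such a customer either was present before period $t-\tau$ and never waited, or waited at some time. The first possibility has probability at most $\mathrm{poly}(n)2^{-\tau}=D^{-7+o(1)}$. For the second, sum over the customer's last waiting period, using (5) and the geometric service time. This again gives $D^{-7+o(1)}$. The total is at most $D^{-6}$.

An interval of length $T_0$ contains at least $T_0/(2m)$ checkpoints after its first. The expected number of checkpoints needed to obtain $2M(R+4)$ permissions is at most $2M(R+4)/q$. By Markov's inequality, the probability in the lemma is at most
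$$\frac{4mM(R+4)}{qT_0}+T_0D^{-6}\le\mathrm{poly}(n)\,2^nG^{-5}+D^{-5}\le G^{-4}.\qquad∎$$

We are now ready to prove the main results.

**Proof of Theorem 1.** Consider System 1. Suppose first that the machine accepts. Under the honest policy, there are no alarms after $g_\top$ is raised. By Lemma 6,
$$(1-\gamma)\sum_t\gamma^t\,\mathbb P(\text{alarm at }t)\le T_0/H+G^{-4}=2G^{-4}.$$
Lemma 5 and (4) give
$$C^*\le D^{-5}+8m^2\delta'G^{-4}\le\delta'G^{-3}.\tag{6}$$

Suppose now that the machine rejects, and fix any policy. If all customers start service on arrival, the probability that a given logic class has no customer carried over into period $t\ge1$ is
$$(1-2^{-t})^{2\Lambda}\exp\{-\Lambda(1-2^{1-t})\}\le e^{-\Lambda}.$$
Except with probability at most $2mMe^{-\Lambda}=o(1)$, either a failure occurs or the logic variables of $c_t$ keep their initial values through period $2m$. In the latter case, the claim equals the false claim $\iota$ throughout these periods.

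By Lemma 4, with probability $1-o(1)$, either there is a failure in $[0,H]$ or all claims through period $H$ are false. In the second case $c_t(g_\top)=0$ throughout, so every period $t\in[m,H)$ with $g_\top\notin E_t$ is an alarm. In both cases $\Psi\ge H-m-e^K$, and hence $\mathbb E\Psi\ge H/2$. Since $\gamma^{H+2}\ge1/4$, Lemma 3 yields
$$C^*\ge\delta'/128.\tag{7}$$

The ratio of (7) to (6) exceeds $G$. There is an absolute constant $b$ such that both systems have size $L\le n^b$ for large $n$, because the machine affects only constant factors. With $\kappa=1/(2b)$, we have $2^{L^\kappa}\le2^{\sqrt n}\le G$. An approximation within this factor decides whether $x$ is accepted, which proves EXP-hardness.

Finally, by the time hierarchy theorem (Hartmanis and Stearns 1965), some language is decidable in deterministic time $2^{O(|x|)}$ but not in time $2^{|x|}$. For this language we may take $n=O(|x|)$. An approximation algorithm running in time $O(2^{L^\kappa})$ would decide it in time $2^{O(\sqrt{|x|})}$, a contradiction. ∎

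**Proof of Corollary 1.** Modify System 1 at the variables that store the third field of $\mathsf B$, in both copies. Their initial customers now start in the queue instead of in service.

A first action that places these customers so as to write $w=P_R(0)$ produces the true claim $(R,0,w)$. The proof of (6) applies from that claim, so $C^*\le\delta'G^{-3}$. Any other first action causes a failure in period 0 or writes a false claim. The proof of (7) then shows that every continuation costs at least $\delta'/128$.

An action of the required kind therefore reveals $P_R(0)$, and with it whether $x$ is accepted. The two conclusions follow as in Theorem 1. ∎

**Proof of Theorem 2.** Consider System 2, and suppose the machine accepts. Under the honest policy, an alarm in period $t$ requires one of the following events.

1. A signal customer arrived in $[t-T_0,t]$. This has probability at most $2(T_0+1)/H\le3G^{-4}$.
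2. We have $t\ge T_0$, the target was constant on that interval, and its flag is not raised. By Lemma 6, this has probability at most $G^{-4}$.
3. A signal customer is in service, and another signal customer arrived with or after it.

For event 3, the contribution of customers who never waited is at most
$$\sum_{j\ge0}\frac2H\Big(1-\frac{G^2}H\Big)^j\frac{2(j+1)}H=4G^{-4}.$$
By (5), the contribution of those who waited is at most $HD^{-7+o(1)}\le D^{-6}$. Thus $\mathbb P(\text{alarm at }t)\le9G^{-4}$ for all $t$. Lemma 5 and (4) give
$$\max(C^*,\bar C^*)\le37m^2\delta'G^{-4}.\tag{8}$$

Suppose the machine rejects. Fix any policy and any initial state, and put $H_1=H/G^2$. With probability bounded below by an absolute constant, a $\bot$-signal arrives in $(H/8,H/4]$ and a $\top$-signal arrives in $(H/2,3H/4]$, both with service time at least $H_1$. Assume this event and the conclusions of Lemma 4. We show that $\Psi\ge H_1/2$. This is immediate if there is a failure, so assume there is none.

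If the claim is false for $m$ consecutive periods among the first $H_1$ periods of the $\bot$-signal's service, it remains false through period $H$. Then $g_\top=0$ during the first $H_1$ periods of the $\top$-signal's service, which produces at least $H_1-e^K$ alarms.

Otherwise, divide the first $H_1$ periods of the $\bot$-signal's service into blocks of length $m$. Each full block contains a period with a true claim, and hence with $g_\bot=0$. In all but $e^K$ blocks, $g_\bot$ never lies in $E_t$. In such a block it is constant and always has a customer in service, so every period is an alarm. This gives at least $H_1-m(e^K+1)$ alarms.

Both counts exceed $H_1/2$, since $H_1\ge e^{4K}/(4G^3)$. By Lemma 3, the expected total waiting in $[0,H+2]$ is at least $c_0\delta'H/G^2$ for an absolute constant $c_0>0$.

This bound holds from every state. We apply it to the first window for the discounted cost, and conditionally to consecutive windows of $H+3$ periods for the average cost. It follows that
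$$\min(C^*,\bar C^*)\ge c_0\delta'/(4G^2).$$
The ratio of this bound to (8) exceeds $G$. We conclude as in Theorem 1. ∎

**Proof of Theorem 3.** Use the same systems, with service rate $1$ for variable and test customers, service rate $G^2/H$ for signals, and discount rate $1/H$. Alarms are now measured by their duration. The following changes are needed.

*Lemma 3.* The total rate of events is at most some $\nu=\mathrm{poly}(n)$. A customer left waiting at an epoch waits at least until the next epoch. It therefore contributes expected cost at least $1/(2\nu)$ within one time unit. During an alarm, soft tests that must wait arrive at rate at least $\delta'$.

After an inconsistency, apply the two-step argument to two consecutive unit intervals. In the first, require the chosen customers to stay and each variable class to have an arrival with service time greater than one. Someone then waits with probability at least $D^{-o(1)}\delta$. The lemma thus holds on $[0,H+3]$, with $16$ replaced by $4\nu$.

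*Lemma 4.* Define $E_t$ for real $t$ using arrivals in $[t-\tau,t)$. Then (3) holds, and $c_t$ agrees with $c_{t-}$ outside $E_t$. Suppose $S\subseteq E_t$ for some $t\in[j,j+1]$. The inclusion persists until the next arrival of a class in $S$. Hence it holds at time $j+1$ or at such an arrival epoch in the interval. Since Poisson arrivals are independent of the past,
$$\mathbb P\big(S\subseteq E_t\text{ for some }t\in[j,j+1]\big)\le2(1+\theta(S))e^{-\theta(S)}.$$
We take the union bounds over unit intervals, losing only polynomial factors. For a change of claim at $t\in[j,j+1)$, the reference configuration is $c_{j-\tau}$. Part (b) now counts unit intervals.

The same argument handles the initial stretch in Theorem 1, where a logic class is absent at time $t$ with probability $(1-e^{-t})^{2\Lambda}e^{-\Lambda(1-e^{-t})}\le e^{-\Lambda}$.

*Lemmas 5 and 6.* The generator of a class population, applied to $2^Q$, is at most
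$$\mu2^Q\Big(a-\tfrac12\min(Q,m-1)\Big)\le-\mu2^Q+\mu(a+1)4^{a+1}.$$
This gives (5). The tests are dominated by an $M/G/1$ queue whose service time is a sum of two unit exponentials. Lemma 6 is unchanged, because a move alters only the stored assignment and requires no decision epoch.

The upper bounds (6) and (8) change by at most constant factors, and the lower bounds lose a factor $\mathrm{poly}(n)$. The ratios are at least $G^2/\mathrm{poly}(n)>G$, so the conclusions follow. ∎

**Proof of Proposition 1.** Take a 3SAT formula with $n$ variables and at most $n$ clauses, adding unused variables if necessary. Build the variable classes and hard patterns of Section 4.3, with no soft patterns or signals. Use arrival rate $n$ for every variable class, $m=n^2$, and $\delta=n^{-b}$ for a large fixed integer $b$. There are at most $2n^7$ test classes. For large $n$ the instance is plain, and its unary size is $L=O(n^{b+10})$.

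If the formula is satisfiable, use the tracking policy that stores one satisfying assignment forever. Lemma 5, with $a=2n$, bounds both costs by $O(n^{14}\delta^2)$.

If it is unsatisfiable, then in each period $t\ge1$ every variable class has an arrival with probability at least $1/2$. On that event, someone waits or a hard pattern is exposed. As in Lemma 3, $\mathbb E[W(t)+W(t+1)]\ge\delta/32$ under every policy. Both costs are therefore at least a positive constant times $\delta$.

The ratio is at least a constant times $n^{b-14}$, which exceeds $L^{1-\varepsilon}$ when $b$ and $n$ are large enough. ∎
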